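\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\it Proof:}}{\hfill$\blacksquare$}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\Th}{\bm\Theta}

\begin{document}

\title{Concurrent Active Learning in Airborne Source Search: A Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for a corrected form of the main theorem of Li, Chen and Yang on Concurrent Learning based Dual Control for Exploration and Exploitation (CL-DCEE). The original argument analyses the source estimators first and reaches the search agent through a separation principle. The new one needs no analysis of the estimators. A single identity for the conditional mean of the position error gives the mean-square bound, assuming white control noise, a compact search domain and the original step-size condition with a uniform margin. The corrected bound retains a term omitted from the original, the gradient of the estimated objective at the true source. The printed bound is recovered, with its constants, under three conditions that the original proof uses tacitly. It does not hold in general, as a noise-free example with decaying learning rates shows.
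\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} robot looking for an airborne release must learn where the source is while travelling towards it. Infotaxis \cite{infotaxis} and Entrotaxis \cite{entrotaxis} choose each move for the information it is expected to bring. Chen \emph{et al.} \cite{dcee} combined learning and approach in one cost, called dual control for exploration and exploitation (DCEE). Li, Chen and Yang \cite{source} replaced its particle filter by an ensemble of gradient estimators and obtained the CL-DCEE algorithm. Their main result, \cite[Theorem~2]{source}, bounds the steady-state mean-square-error (MSE) between the agent and the source.

Related guarantees concern other algorithms. Tan \emph{et al.} \cite{tan} treated multi-step DCEE with Bayesian estimation and terminal constraints. Dong \emph{et al.} \cite{dong} proved local convergence of a numerical solver for DCEE. The only proof of the CL-DCEE theorem known to us is the original one. It establishes convergence of every estimator, derives a bound on the ensemble, and appeals to smoothness of the plume to bound the exploration gradient. It then expands the squared position error into six terms and estimates them separately.

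We show that the first three steps can be removed and the last reduced to one line. The controlled part of the next position error is its conditional mean. It is therefore bounded, because the search domain is, and orthogonal to the control noise. Nothing more is needed.

The tools are standard. The integrated Hessian is used in \cite{source} and, earlier, throughout Sayed's treatment of stochastic gradient methods \cite{sayed}. The scalar recursion that we reach, in which bias adds linearly and noise adds in squares, is that of Dalalyan and Karagulyan \cite[Lemma~1]{dk}. Error floors caused by biased gradients are studied in \cite{hu}. No result of these papers is invoked in the proofs.

The contributions and their limits are as follows.
\begin{enumerate}
\item A geometric MSE bound is proved for arbitrary non-anticipating estimators, given white control noise, a compact domain and a uniform step-size condition (Theorem~\ref{thm:agent}). It yields the printed bound under conditions (C1)--(C3) below, each of which is used in the original proof.
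\item The printed statement itself is not proved, because it is false when its constant $\bar\nu$ may be any upper bound on the exploration gradient (Proposition~\ref{prop:counter}). The counterexample uses the plume model of \cite{source} and decaying learning rates.
\item For completeness, the estimator bound \cite[Theorem~1]{source} is also proved briefly, under uniform contraction and the conditional unbiasedness used in its original proof (Theorem~\ref{thm:est}). The main theorem does not depend on it.
\end{enumerate}

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} recalls the algorithm and proves the two theorems. Section~\ref{sec:4} presents the counterexample, and Section~\ref{sec:5} concludes. All comments on \cite{source} refer to its arXiv text.

\section{Problem Formulation}\label{sec:2}

\subsection{Agent Modelling}
The agent moves according to
\begin{equation}\label{eq:agent}
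\bm p_{k+1}=\bm p_k+\bm u_k+w_k ,
\end{equation}
where $\bm u_k$ is the command and $w_k$ the control error. As in \cite{source}, all positions lie in a compact convex domain $\Omega\subset\bR^3$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^2}=(\bE\|X\|^2)^{1/2}$.

\subsection{Dispersion Modelling}
A source $\Th_s=(\bm s,Q)$, with position $\bm s\in\bR^3$ and release rate $Q>0$, produces the concentration
\begin{equation}\label{eq:plume}
\mathcal M(\bm p,\Th_s)=\frac{Q}{4\pi\zeta_{s1}r}
\exp\Big[-\frac r\zeta-\frac{\bm v^{\mathsf T}(\bm p-\bm s)}{2\zeta_{s1}}\Big].
\end{equation}
Here $r=\|\bm p-\bm s\|$, $\bm v$ is the horizontal wind velocity, $\zeta_{s1}$ is the diffusivity, $\zeta_{s2}$ is the particle lifetime, and $\zeta^2=\zeta_{s1}\zeta_{s2}/(1+\|\bm v\|^2\zeta_{s2}/(4\zeta_{s1}))$.

\subsection{Objective Function Construction}
The agent holds $N$ estimates $\Th_k=(\Th_k^1,\dots,\Th_k^N)$ of $\Th_s$. The estimation and exploitation costs are
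\begin{align}
f(\Th,\bm p)&=\big(\mathcal M(\bm p,\Th)-\mathcal M(\bm p,\Th_s)\big)^2,\\
y(\bm p,\Th_k)&=\Big(\mathcal M_0-\frac1N\sum_{i=1}^N\mathcal M(\bm p,\Th_k^i)\Big)^2 .
\end{align}
Sensor noise will enter as a perturbation of $\nabla_{\Th}f$. In \cite{source}, $\mathcal M_0$ is described as an upper bound on the readings. Since \eqref{eq:plume} is unbounded near $\bm s$, we treat it as a positive design constant. The exploration cost is
\begin{equation}\label{eq:explore}
\mathcal P_{k+1|k}=\mathcal P_{k|k}\sum_{i=1}^N\|\nabla_{\bm p}\mathcal M(\bm p_k,\Th_k^i)\|^2,
\end{equation}
where $\mathcal P_{k|k}$ is the empirical variance of the $N$ predictions $\mathcal M(\bm p_k,\Th_k^i)$.

\section{Concurrent Learning for Dual Control}\label{sec:3}

\subsection{Framework and the Original Statement}
Given a memory length $q$ and deterministic step sizes $\eta_t,\delta_k>0$, CL-DCEE uses the updates
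\begin{align}
\Th_{k+1}^i&=\Th_k^i-\sum_{t=k-q+1}^k\eta_t\big[\nabla_{\Th}f(\Th_k^i,\bm p_t)+\mu_t\big],\label{eq:est}\\
\bm u_k&=-\delta_k\big[\nabla_{\bm p}y(\bm p_k,\Th_k)+\nabla_{\bm p}\mathcal P_{k+1|k}\big].\label{eq:control}
\end{align}
Let $\mathcal F_k$ denote the history up to the choice of $\bm u_k$, so that $\bm p_k$ and $\Th_k$ are $\mathcal F_k$-measurable. The following assumption makes precise the white noises of \cite[Assumption~1 and Remark~3]{source}.

\begin{assumption}\label{asm}
(a) The gradient noises $\mu_k$ are centred and pairwise uncorrelated, with $\bE\|\mu_k\|^2\le\varrho^2$.
(b) The control errors satisfy $\bE[w_k\mid\mathcal F_k]=0$ and $\bE\|w_k\|^2\le\rho^2$.
\end{assumption}

Put $\tilde\Th_k^i=\Th_k^i-\Th_s$ and $\tilde{\bm p}_k=\bm p_k-\bm s$, and define
\begin{align*}
\mathcal T_k^i(t)&=\int_0^1\nabla^2_{\Th}f(\Th_s+\tau\tilde\Th_k^i,\bm p_t)\,d\tau,\\
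\mathcal L_k&=\int_0^1\nabla^2_{\bm p}y(\bm s+\tau\tilde{\bm p}_k,\Th_k)\,d\tau,\\
B_k^i&=I_4-\sum_{t=k-q+1}^k\eta_t\mathcal T_k^i(t),\qquad A_k=I_3-\delta_k\mathcal L_k .
\end{align*}
A hypothesis on these matrices includes that they are defined, meaning that the segments of integration avoid the singularities of \eqref{eq:plume}. Suprema of random quantities are essential suprema.

The statement of \cite[Theorem~2]{source} is that, if
\begin{equation}\label{eq:hyp}
0<\|B_k^i\|^2<1,\qquad 0<2\|A_k\|^2<1
\end{equation}
for all $i,k$, and $\bar\nu>0$ bounds $\|\nabla_{\bm p}\mathcal P_{k+1|k}\|$, then
\begin{equation}\label{eq:printed}
\limsup_{k\to\infty}\bE\|\tilde{\bm p}_k\|^2\le\frac{\bar\nu^2+\varrho^2}{1-\sup_j2\|A_j\|^2}.
\end{equation}
We write $\limsup$ because a limit need not exist. The bound is void unless the supremum is below one. Its proof in \cite{source} uses three further conditions, for all $k$:
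\begin{itemize}
\item[] (C1) $\nabla_{\bm p}y(\bm s,\Th_k)=0$;
\item[] (C2) $2\delta_k^2\le1$;
\item[] (C3) $\rho\le\varrho$.
\end{itemize}
The first enters when $\nabla_{\bm p}y(\bm p_k,\Th_k)$ is replaced by $\mathcal L_k\tilde{\bm p}_k$. The other two enter when $2\delta_k^2\|\nabla_{\bm p}\mathcal P_{k+1|k}\|^2+\rho^2$ is replaced by $\bar\nu^2+\varrho^2$. Conditions (C2) and (C3) affect only constants. Condition (C1) is restrictive, since it makes the true source a critical point of the \emph{estimated} cost.

\subsection{Convergence Analysis}
We treat the estimators first. A reader interested only in the main theorem may go directly to Theorem~\ref{thm:agent}.

\begin{theorem}\label{thm:est}
Let Assumption~\ref{asm}(a) hold, let $\Th_0^i$ be square integrable, and suppose that $c:=\sup_k\|B_k^i\|<1$. Put
\[
\xi_k=\sum_{t=k-q+1}^k\eta_t\mu_t,\qquad S^2=\sup_k\sum_{t=k-q+1}^k\eta_t^2\varrho^2 .
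\]
Then
\begin{equation}\label{eq:est1}
\|\tilde\Th_k^i\|_{L^2}\le c^k\|\tilde\Th_0^i\|_{L^2}+\frac{S}{1-c}.
\end{equation}
If, in addition, each $\xi_k$ has zero mean given $\Th_k^i$ and $\bm p_{k-q+1},\dots,\bm p_k$, then
\begin{equation}\label{eq:est2}
\bE\|\tilde\Th_k^i\|^2\le c^{2k}\,\bE\|\tilde\Th_0^i\|^2+\frac{S^2}{1-c^2}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\nabla_{\Th}f(\Th_s,\bm p_t)=0$, the fundamental theorem of calculus turns \eqref{eq:est} into $\tilde\Th_{k+1}^i=B_k^i\tilde\Th_k^i-\xi_k$. The two terms have $L^2$ norms at most $c\|\tilde\Th_k^i\|_{L^2}$ and $S$. Adding these norms and iterating gives \eqref{eq:est1}. Under the additional condition the terms are orthogonal, so their squared norms add, which gives \eqref{eq:est2}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:est2} gives the bound and rate of \cite[Theorem~1]{source}, whose proof takes the noise in the window to be independent of the current estimate. For $q>1$ this can fail, because the estimate has already used part of that noise; see \cite{altieri} for a similar effect in adaptive filters. For instance, take $0<c<1$ and i.i.d.\ scalar noise of variance $\varrho^2$. The recursion $\theta_{k+1}=c\theta_k-\eta(\mu_k+\mu_{k-1})$ has stationary variance $(1+c)S^2/(1-c^2)$. Inequality \eqref{eq:est1} covers such reuse.
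\end{remark}

\begin{theorem}\label{thm:agent}
Let the agent follow \eqref{eq:agent} and \eqref{eq:control} in $\Omega$ under Assumption~\ref{asm}(b), with arbitrary $\mathcal F_k$-measurable estimates $\Th_k$. Suppose that $a:=\sup_k\|A_k\|$ satisfies $2a^2<1$, and put
\[
\bm b_k=\nabla_{\bm p}y(\bm s,\Th_k)+\nabla_{\bm p}\mathcal P_{k+1|k},\quad
\beta=\sup_k\|\delta_k\bm b_k\|_{L^2}.
\]
Then $\beta$ is finite and, for every $k$,
\begin{equation}\label{eq:main}
\bE\|\tilde{\bm p}_k\|^2\le(2a^2)^k\,\bE\|\tilde{\bm p}_0\|^2+\frac{2\beta^2+\rho^2}{1-2a^2}.
\end{equation}
In particular, \eqref{eq:printed} holds under (C1)--(C3).
\end{theorem}

\begin{proof}
By the fundamental theorem of calculus, $\nabla_{\bm p}y(\bm p_k,\Th_k)=\nabla_{\bm p}y(\bm s,\Th_k)+\mathcal L_k\tilde{\bm p}_k$. Hence
\begin{equation}\label{eq:key}
\bE[\tilde{\bm p}_{k+1}\mid\mathcal F_k]=\tilde{\bm p}_k+\bm u_k=A_k\tilde{\bm p}_k-\delta_k\bm b_k .
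\end{equation}
The left side has norm at most $D:=\max_{\bm p\in\Omega}\|\bm p-\bm s\|$, so $\|\delta_k\bm b_k\|\le(1+a)D$ and $\beta<\infty$. It is also orthogonal to $w_k$ in $L^2$. Thus $x_k:=\|\tilde{\bm p}_k\|_{L^2}$ satisfies
\begin{equation}\label{eq:rec}
x_{k+1}^2\le(ax_k+\beta)^2+\rho^2\le2a^2x_k^2+2\beta^2+\rho^2 ,
\end{equation}
and iteration gives \eqref{eq:main}. Under (C1)--(C3) we have $2\beta^2+\rho^2\le\bar\nu^2+\varrho^2$.
\end{proof}

\begin{remark}
In \cite{source}, the estimator theorem enters the main proof only to produce a finite $\bar\nu$. That step passes from a mean-square bound on the estimates to a pointwise bound on derivatives of \eqref{eq:plume}, which is singular. The sentence after \eqref{eq:key} replaces this whole part of the argument. Compactness serves only to show that $\beta$ is finite, and \eqref{eq:main} improves on the trivial bound $D^2$ when $\beta$ and $\rho$ are small. On an unbounded domain the same proof applies whenever $\beta$ and $x_0$ are finite.
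\end{remark}

\begin{remark}
One could read $\bar\nu$ in \eqref{eq:printed} as an unspecified, sufficiently large bound. On that reading Theorem~\ref{thm:agent} gives \eqref{eq:printed} without (C1)--(C3), by taking $\bar\nu^2\ge2\beta^2+\rho^2$.
\end{remark}

\begin{remark}
The factor $2$ is kept to match \cite{source}. Finiteness of $\beta$ and the first inequality of \eqref{eq:rec} hold for every $a<1$. The finite number $X=\limsup_kx_k$ then satisfies $X^2\le(aX+\beta)^2+\rho^2$, that is,
\[
X\le\frac{a\beta+\sqrt{\beta^2+(1-a^2)\rho^2}}{1-a^2}.
\]
The admissible range thus grows from $a<1/\sqrt2$ to $a<1$.
\end{remark}

\section{Counterexample Study}\label{sec:4}

This section is not needed for the proofs above. It shows that the first term of $\bm b_k$ cannot be discarded.

\begin{proposition}\label{prop:counter}
There is a noise-free instance of \eqref{eq:agent}--\eqref{eq:control}, with $N=4$, $q=1$, a constant step $\delta_k=\delta<1/8$ and rates $\eta_k=\eta2^{-k}$, such that for all $i$ and $k$
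\begin{gather*}
0<\|B_k^i\|^2<1,\qquad \tfrac14\le2\|A_k\|^2\le\tfrac34,\\
\nabla_{\bm p}\mathcal P_{k+1|k}=0,\qquad \|\tilde{\bm p}_k\|\ge\tfrac12 .
\end{gather*}
With $\bar\nu=\varrho=\rho=1/10$, it satisfies Assumption~\ref{asm}, \eqref{eq:hyp}, (C2) and (C3), and violates \eqref{eq:printed}.
\end{proposition}

\begin{proof}
Take $\bm v=0$, $\zeta_{s1}=1/(4\pi e)$ and $\zeta_{s2}=4\pi e$. A source of unit rate then produces $h(r)=e^{1-r}/r$ at distance $r$. Both $h$ and $|h'|$ decrease, and
\[
h''+2h'/r=h,\quad h(1)=1,\quad h'(1)=-2,\quad h''(1)=5 .
\]
Let $\bm s=0$, $Q=3/2$ and $\bm p_0=(1,0,0)$, and let $\Omega$ be the closed ball of radius $2$ about the origin. We call the line $\bR\bm p_0$ the axis.

\emph{Step 1: the estimator condition.}
Consider an estimate $(0,\hat Q)$ with $1\le\hat Q<3/2$, and put $d=\hat Q-3/2<0$. At this point $\frac12\nabla^2_{\Th}f(\cdot,\bm p_0)$ is block diagonal. The two directions transverse to the axis have eigenvalue $-2\hat Qd>0$. The block for the distance to $\bm p_0$ and the rate is
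\[
\begin{bmatrix}4\hat Q^2+5\hat Qd&-2(\hat Q+d)\\-2(\hat Q+d)&1\end{bmatrix},
\]
with determinant $-d(7\hat Q-6)>0$. Integrating over $\hat Q$ shows that $\mathcal T$ is positive definite for the estimate $(0,1)$ and the position $\bm p_0$. By continuity, it remains so on a compact neighbourhood $K$ of this pair on which $f$ is smooth. On $K$, we have $0<\|I_4-\eta_k\mathcal T\|<1$ whenever $0<\eta_k\max_K\|\mathcal T\|<1$.

\emph{Step 2: the step-size condition.}
For $0<\sigma<1$ and $0\le\phi\le\pi/2$, give the four initial estimates unit rate and the positions
\[
\sigma(-\sin\phi,\pm\cos\phi,0),\qquad \sigma(-\sin\phi,0,\pm\cos\phi).
\]
Let $m(\bm p)$ be their mean prediction and set $\mathcal M_0=m(\bm p_0)$, so that $y=(m-\mathcal M_0)^2$. The function
\[
m(x\bm p_0)=h\big(\sqrt{x^2+2x\sigma\sin\phi+\sigma^2}\,\big)
\]
decreases strictly on $[0,1]$, from $h(\sigma)>1$ to $\mathcal M_0<1$.

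By symmetry, $\mathcal L_0=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_2)$. Since $\Delta m=m$, we have
\[
\Delta y=2\|\nabla m\|^2+2(m-\mathcal M_0)m\ge2(\partial_1m)^2
\]
on the segment from $0$ to $\bm p_0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:trace}
\lambda_1+2\lambda_2\ge2(h(\sigma)-1)^2>0 .
\end{equation}
At $\phi=0$, the derivative $\partial_1y$ vanishes at both ends of the segment, so $\lambda_1=0<\lambda_2$. At $\phi=\pi/2$, we have
\[
\partial_2^2y(x\bm p_0)=2(m-\mathcal M_0)\frac{h'(x+\sigma)}{x+\sigma}<0\quad(0\le x<1),
\]
so $\lambda_2<0<\lambda_1$. Some intermediate $\phi$ therefore gives $\mathcal L_0=\lambda I_3$, with $\lambda\ge\frac23(h(\sigma)-1)^2$ by \eqref{eq:trace}.

Choose this $\phi$ and $\delta=1/(2\lambda)$, so that $A_0=\frac12I_3$. As $\sigma\to0$ we have $\delta\to0$. Fix $\sigma$ so small that $\delta<1/8$ and the four pairs $(\Th_0^i,\bm p_0)$ are interior to $K$.

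\emph{Step 3: the trajectory.}
The symmetries of the square, acting on the two transverse coordinates, permute the four estimates transitively and commute with the updates. Hence this symmetry persists and the agent stays on the axis. The four predictions agree there, so their variance and its gradient vanish. By \eqref{eq:explore}, $\nabla_{\bm p}\mathcal P_{k+1|k}=0$. The axial coordinate of the agent is thus updated by
\[
G(x,\Th_k)=x-\delta\,\partial_1y(x\bm p_0,\Th_k).
\]
We have $G(1,\Th_0)=1$ and $0<|\partial_1m(\bm p_0)|\le2$, so
\[
\partial_xG(1,\Th_0)=1-2\delta(\partial_1m(\bm p_0))^2\in(0,1).
\]
Therefore $G(\cdot,\Th_0)$ maps every sufficiently short interval $J=[1-\kappa,1+\kappa]$ into its interior. By continuity, we can choose $0<\kappa\le1/2$ and then $\varepsilon>0$ such that, whenever $x\in J$ and $\max_i\|\Th^i-\Th_0^i\|\le\varepsilon$,
\[
G(x,\Th)\in J,\quad(\Th^i,x\bm p_0)\in K,\quad\tfrac14\le2\|A\|^2\le\tfrac34 .
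\]
Here $A$ is the matrix $A_k$ evaluated at $(x\bm p_0,\Th)$. Finally, take $\eta>0$ with
\[
\eta\max_K\|\mathcal T\|<1,\qquad 2\eta\max_K\|\nabla_{\Th}f\|\le\varepsilon .
\]
Since $\sum_k\eta_k=2\eta$, induction shows that each estimate stays within $\varepsilon$ of its initial value and that the axial coordinate stays in $J$. All four displayed properties follow. The left side of \eqref{eq:printed} is at least $1/4$, whereas the right side is at most $2/25$.
\end{proof}

\begin{remark}
The example has two limitations. Its readings exceed $\mathcal M_0$, as readings close enough to the source always do under \eqref{eq:plume}. Its learning rates also decay, so that $\sup_k\|B_k^i\|=1$. Condition \eqref{eq:hyp} permits this, although the text of \cite{source} calls the step sizes constant. We do not decide whether \eqref{eq:printed} can fail for the plume \eqref{eq:plume} with constant learning rates.

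The one-step inequality behind \eqref{eq:printed} does fail for them. In the example, $\delta\bm b_0=-\bm p_0/2$ cancels the contraction exactly, whatever the rates. Thus $\|\tilde{\bm p}_1\|^2=1$, while the recursion in \cite{source} would give at most $\frac12+\bar\nu^2+\varrho^2$.
\end{remark}

\section{Conclusion}\label{sec:5}

For white control noise, a compact domain and a uniform step-size condition, the MSE bound for the CL-DCEE agent follows from the single identity \eqref{eq:key}. Estimator convergence and the separation principle are not required. The bound includes the gradient of the estimated cost at the true source, and it implies the printed bound under (C1)--(C3). Here, as in \cite{source}, the step-size condition is a hypothesis on the trajectory. Deriving it from conditions that can be checked before a flight is left for future work.

\end{document}
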